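# One Estimator Is Minimax for All $L_\pi$ Losses, up to Constants, in Every Dominated Experiment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In every dominated statistical experiment, and for every class of functions on a σ-finite measure space, there is a single estimator whose maximal $L_\pi$ risk is at most $150^{1+1/\pi}$ times the minimax risk, for all $0<\pi\le\infty$. For finitely many losses the estimator is explicit, given estimators for the separate losses and bounds on their risks: it soft-thresholds their differences. A set of Besov losses $B^\sigma_{\pi\pi}$, $1\le\pi<\infty$, admits such a universal result if and only if the points $(\sigma,1/\pi)$ are finitely many or collinear. Finally, we consider density estimation and finite-variance regression on the torus, over compact, convex, symmetric, translation-invariant classes of continuous functions bounded by one. There one randomized estimator attains the minimax order for all $1\le\pi\le\infty$ on a single event, with a sub-Gaussian tail.

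## 1. INTRODUCTION

Let an observation $Z$ have law $P_\theta$, $\theta\in\Theta$, and let $f_\theta$ be a real measurable function on a σ-finite measure space $(\Omega,\nu)$. It may be a density, a regression function, a derivative of either, or a sequence of coefficients. An estimator is a jointly measurable function $\hat f(z,x)$. Fix $1\le q<\infty$ and put, for $0<\pi\le\infty$,

$$R_\pi(\hat f)=\sup_{\theta}\big(E_\theta\|\hat f-f_\theta\|_\pi^q\big)^{1/q},\qquad R_\pi^*=\inf_{\hat f}R_\pi(\hat f). \tag{1}$$

The best estimator in (1) depends on $\pi$. We ask when one estimator can serve for all $\pi$.

Delyon and Juditsky [7] answered this for Besov balls, in density estimation and regression. They shrink the wavelet coefficients of level $j$ with a threshold of order $\sqrt{(j-j_0)_+/N}$, where $N$ is the sample size. Away from a critical relation between the indices, this gives the minimax order for the $L_\pi$ losses, and also for losses involving derivatives. Earlier procedures of Nemirovski [15] and of Donoho, Johnstone, Kerkyacharian and Picard [9] are optimal within logarithmic factors over wide ranges of losses. Schmidt-Hieber [17] later obtained an adaptive estimator with the exact order on Hölder balls for all $1\le\pi\le\infty$.

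These results rest on the structure of a particular class. One bounds the risk of a particular procedure for each $\pi$ and compares it with a lower bound. The method says nothing when the minimax rates are unknown.

Nor is it automatic that losses are compatible. Cai, Low and Zhao [6] showed that, on certain Besov balls, no estimator is rate optimal both in integrated error and at every point. Finitely many losses can be reconciled by intersecting confidence balls, but the resulting constant grows with their number.

We show that simultaneous minimaxity in $\pi$ is a property of the Lebesgue scale itself. In every dominated experiment there is an estimator with

$$R_\pi(\hat f)\le150^{1+1/\pi}R_\pi^*\qquad\text{for all }0<\pi\le\infty .$$

No smoothness, convexity or independence is assumed. We also determine exactly how far this extends to the losses $B^\sigma_{\pi\pi}$ with $1\le\pi<\infty$. It holds along every line in the $(\sigma,1/\pi)$ plane and fails for every other infinite set.

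The reason is as follows. The logarithm of a risk is convex in $1/\pi$, and the slope of this convex function is the logarithm of the measure of the set where the relevant errors live. Each estimator therefore needs to be trusted only on sets of a certain size. We threshold the differences of consecutive estimators so that they survive on sets of the appropriate measure. If the exponents are spaced according to the curvature of the convex function, the errors that one estimator causes in the other losses decay geometrically.

The telescoping sum is borrowed from the fundamental lemma of real interpolation [1, Chap. 3], and the thresholding inequality is of Holmstedt's type [10]. Bramble and Scott [4] used interpolation to obtain simultaneous approximation from subspaces, and [17] uses truncation to reconcile $L_\pi$ losses on Hölder balls. To our knowledge, the universal statement and the classification are new. The estimators below depend on the class; adaptation to an unknown class is not treated.

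Section 2 contains the construction and the two general theorems. Section 3 gives a stronger conclusion for density estimation and regression over invariant convex classes. All proofs are in Section 4.

## 2. STATISTICS OF SCALES OF LOSSES

### 2.1. Scales and Thresholding

A *scale* is a family of even functionals $\|\cdot\|_{(t)}$ on a vector space, with values in $[0,\infty]$, indexed by an interval $I$. It comes with an affine function $\gamma\ge1$ on $I$ and satisfies three assumptions.

*Assumption 1.* The functional $\|\cdot\|_{(t)}^{1/\gamma(t)}$ is subadditive.

*Assumption 2.* If $t=(1-\vartheta)a+\vartheta b$ with $0<\vartheta<1$, then $\|h\|_{(t)}\le\|h\|_{(a)}^{1-\vartheta}\|h\|_{(b)}^{\vartheta}$ whenever both factors are finite.

*Assumption 3.* For each $\mu>0$ there is a measurable splitting $h=U_\mu h+L_\mu h$ such that, for $a<b$ in $I$ and any decomposition $h=u+v$, the quantity

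$$4^{\gamma(t)-1}\big(\mu^{t-a}\|u\|_{(a)}+\mu^{t-b}\|v\|_{(b)}\big) \tag{2}$$

bounds $\|L_\mu h\|_{(t)}$ for $t\le a$ and bounds $\|U_\mu h\|_{(t)}$ for $t\ge b$.

We use two examples. The *Lebesgue scale* has $I=[0,\infty)$, $\|h\|_{(t)}=\|h\|_{1/t}$ and $\gamma(t)=1+t$. Let

$$h^*(s)=\inf\{\lambda\ge0:\nu(|h|>\lambda)\le s\}$$

be the decreasing rearrangement. The splitting is soft thresholding at a quantile:

$$U_\mu h=\operatorname{sign}(h)\,\big(|h|-h^*(2\mu)\big)_+ . \tag{3}$$

For the second example, let $\beta=(\beta_{jk})$ be an array of wavelet coefficients in dimension $d$. Level $j\ge0$ has finitely many entries, at least $2^{dj}$. For $\sigma\in\mathbb R$ and $1\le\pi<\infty$, the sequence norm of $B^\sigma_{\pi\pi}$ is

$$\|\beta\|_z=\Big(\sum_{j,k}\big(2^{j(\sigma+d/2-d/\pi)}|\beta_{jk}|\big)^\pi\Big)^{1/\pi},\qquad z=(\sigma,1/\pi). \tag{4}$$

The *smoothness scale* consists of the norms (4) with $\pi$ fixed and $t=\sigma\in\mathbb R$. Here $\gamma=1$, and $U_\mu$ retains the levels with $2^j\le\mu$.

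**Lemma 1.** *The Lebesgue scale and the smoothness scale satisfy Assumptions 1–3.*

### 2.2. Main Result

Define $R_{(t)}(\hat f)$ and $R^*_{(t)}$ as in (1). Let $T\subset I$ be finite, and suppose that we are given estimators $g_t$ and numbers $0<r_t<\infty$ with

$$R_{(t)}(g_t)\le r_t,\qquad t\in T .$$

Let $\varphi$ be the largest convex function on $[\min T,\max T]$ such that $\varphi(t)\le\log_2r_t$ on $T$. It is piecewise affine. Its vertices, including the two endpoints, belong to $T$ and satisfy $\varphi(t)=\log_2r_t$.

Put $t_0=\min T$. Given $t_j<\max T$, let $t_{j+1}$ be the largest vertex for which the chord $\ell_j$ of $\varphi$ over $[t_j,t_{j+1}]$ satisfies

$$\ell_j\le\varphi+\gamma\quad\text{on }[t_j,t_{j+1}]. \tag{5}$$

The vertex following $t_j$ always qualifies, so the process ends at some $t_J=\max T$. We regard $\ell_j$ as an affine function on $\mathbb R$. The estimator is

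$$\hat f=g_{t_J}+\sum_{j=0}^{J-1}U_{\mu_j}\big(g_{t_j}-g_{t_{j+1}}\big),\qquad \mu_j=\big(r_{t_{j+1}}/r_{t_j}\big)^{1/(t_{j+1}-t_j)} . \tag{6}$$

**Proposition 1.** *Under Assumptions 1–3, in any experiment,*

$$R_{(t)}(\hat f)\le66^{\gamma(t)}\,2^{\varphi(t)},\qquad \min T\le t\le\max T .$$

*In particular, $R_{(t)}(\hat f)\le66^{\gamma(t)}r_t$ for all $t\in T$.*

The constant does not depend on the size of $T$, so we can pass to a limit. Recall that an experiment is *dominated* if all $P_\theta$ are absolutely continuous with respect to one σ-finite measure.

**Theorem 1.** *In every dominated experiment, for every family $(f_\theta)$ and every $1\le q<\infty$, there is an estimator $\hat f$ such that*

$$R_\pi(\hat f)\le150^{1+1/\pi}R^*_\pi\qquad\text{for all }0<\pi\le\infty .$$

Three remarks describe the scope of the theorem.

- Domination is used only in passing from finitely many losses to all of them. The estimator need not take its values in the class $\{f_\theta\}$.

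- The construction also works for $n\times n$ matrices and the Schatten norms with $1\le\pi\le\infty$. Let $h^*$ be the step function of singular values, and apply (3) to the singular values. The proof of Lemma 1 is unchanged, with Weyl's inequality supplying (8) below. The norms with indices $t$ and $t'$ differ by a factor of at most $n^{|t-t'|}$, so a finite $T$ suffices. Hence, in any experiment with nonzero minimax risk, one matrix estimator is minimax up to an absolute constant in all these norms.

- The theorem bounds each expected loss. In general, $E_\theta\sup_\pi\|\hat f-f_\theta\|_\pi/R^*_\pi$ cannot be bounded by an absolute constant, even for $\pi\ge1$. An example is given at the end of Section 4.4.

We now let the smoothness of the loss vary as well. Call a set $S\subset\mathbb R\times(0,1]$ *free* if there is $C<\infty$ with the following property: in every dominated experiment, and for every array-valued target, some estimator has risk at most $C$ times the minimax risk in each of the norms (4) with $z\in S$.

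**Theorem 2.** *A set $S\subset\mathbb R\times(0,1]$ is free if and only if it is finite or contained in a straight line. On a line one may take $C=150^2$. When $S$ is not free, the failure occurs already for linear functions of a Gaussian mean that is restricted to an $\ell_1$ ball.*

Thus adding one point off a segment destroys the property. If $S$ contains the $L_2$ loss $(0,1/2)$ and meets infinitely many lines through it at other points, the counterexamples lie in the direct white noise model.

For an uncountable, noncollinear $S$, even constants $C(z)$ depending on the loss do not suffice. Indeed, some set $\{z\in S:C(z)\le n\}$ would be infinite, noncollinear and free. So the simultaneity in $\pi$ found in [7] has a universal explanation, whereas joint simultaneity in $(\sigma,\pi)$ depends on the class.

## 3. APPLICATIONS

Theorem 1 applies to any class of densities with respect to a σ-finite measure, for instance anisotropic, shape-constrained or mixture classes. It applies equally to regression with a given design law and any family of noise densities.

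In this section we obtain more for invariant convex classes. The supremum over $\pi$ moves inside the probability, so the loss may be chosen after the data are seen, and the estimate belongs to the class. From now on $\Omega$ is the torus $\mathbb T^d$ with its uniform probability measure. We define $R_\pi^*$ with $q=1$, which gives the smallest benchmark.

*Assumption 4.* The class $\mathcal F\ne\{0\}$ is a compact convex subset of $C(\mathbb T^d)$. It is invariant under translations and under $f\mapsto-f$, and $\|f\|_\infty\le1$ on $\mathcal F$.

Examples come from any translation-invariant norm whose ball is compact in $C(\mathbb T^d)$. They include isotropic, anisotropic and mixed-smoothness Besov norms of sufficient regularity.

### 3.1. Density Estimation

Suppose that all $f\in\mathcal F$ have integral zero, and that $X_1,\dots,X_N$ are independent with density $1+f$.

**Theorem 3.** *Under Assumption 4 there is a randomized estimator $\hat f$, with values in $\mathcal F$, such that for all $f\in\mathcal F$ and $u\ge1$,*

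$$P\Big(\sup_{1\le\pi\le\infty}\frac{\|\hat f-f\|_\pi}{R^*_\pi}>C\sqrt u\Big)\le e^{-u}. \tag{7}$$

*The constant $C$ is absolute: it does not depend on $\mathcal F$, $N$ or $d$.*

### 3.2. Nonparametric Regression

We observe $(X_i,y_i)$, $i=1,\dots,N$, where

$$y_i=f(X_i)+\xi_i .$$

Given the earlier observations, $X_i$ is uniform. Given the earlier observations and $X_i$, the noise $\xi_i$ has mean zero and variance at most one. The supremum in (1) is over $f\in\mathcal F$ and over all such noises.

**Theorem 4.** *Under Assumption 4 there is a randomized estimator, with values in $\mathcal F$, that satisfies (7) for all $f\in\mathcal F$, all such noises and all $u\ge1$. The constant $C$ is absolute.*

*Comments.* The benchmark in Theorem 4 is the minimax risk over this same family of noises. We do not claim that it is always comparable to the risk under Gaussian noise, nor that the estimators of this section are efficiently computable.

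The main step is Lemma 6, which does not use translation invariance. It shows that high confidence costs only an additive modulus-of-continuity term. For lower bounds on minimax quantiles, see [12].

## 4. PROOFS OF THEOREMS

### 4.1. Proof of Lemma 1

Assumption 2 is Hölder's inequality in both cases. Assumption 1 is the triangle inequality for the smoothness scale. For the Lebesgue scale it holds because $1/\gamma(t)\le\min(1,\pi)$ when $t=1/\pi$.

For the smoothness scale the splitting is linear. For $c\in\{a,b\}$ we have $2^{jt}\le\mu^{t-c}2^{jc}$ when $2^j\le\mu$ and $t\ge b$, and also when $2^j>\mu$ and $t\le a$. This gives (2).

For the Lebesgue scale we use

$$h^*(2s)\le u^*(s)+v^*(s). \tag{8}$$

Since $(U_\mu h)^*=(h^*-h^*(2\mu))_+$ and $(L_\mu h)^*=\min(h^*,h^*(2\mu))$,

$$(U_\mu h)^*(2s)\le\big(u^*(s)+v^*(s)\big)1_{s<\mu},\qquad (L_\mu h)^*(2s)\le u^*(s\vee\mu)+v^*(s\vee\mu).$$

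For $t\ge a$, Hölder's inequality on $(0,\mu)$ gives

$$\|u^*1_{(0,\mu)}\|_{(t)}\le\mu^{t-a}\|u\|_{(a)} .$$

The function $u^*(\cdot\vee\mu)$ is at most $u^*$ and at most $u^*(\mu)\le\mu^{-a}\|u\|_{(a)}$. For $t\le a$, interpolation between the indices $0$ and $a$ therefore gives

$$\|u^*(\cdot\vee\mu)\|_{(t)}\le\mu^{t-a}\|u\|_{(a)} .$$

The same bounds hold for $v$, with $b$ in place of $a$. The dilation $s\mapsto2s$ costs a factor $2^t$, and adding the two terms costs at most $2^t$. Their product is $4^{\gamma(t)-1}$. ∎

### 4.2. Proof of Proposition 1

**Lemma 2.** *If $n$ grid intervals lie between $t_i$ and $[t_j,t_{j+1}]$, then*

$$\ell_j(t_i)\le\varphi(t_i)-\lfloor n/2\rfloor\,\gamma(t_i).$$

*Proof.* By the maximality in (5), the chord of $\varphi$ over any double interval $[t_l,t_{l+2}]$ exceeds $\varphi+\gamma$ somewhere on that interval.

The function $D=\varphi-\ell_j$ is convex, vanishes at $t_j$ and $t_{j+1}$, and is nonnegative outside $[t_j,t_{j+1}]$. Suppose that $l\ge j+1$ and $D\ge k\gamma$ on $[t_l,t_J]$, for an integer $k\ge0$. We claim that $D\ge(k+1)\gamma$ on $[t_{l+2},t_J]$.

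Otherwise the convex function $D-(k+1)\gamma$ is negative at $t_{j+1}$ and at some $t\ge t_{l+2}$, and hence between them. On $[t_l,t_{l+2}]$ we then have

$$\ell_j+k\gamma\le\varphi\le\ell_j+(k+1)\gamma .$$

The right side is affine, so it bounds the chord of $\varphi$ over this interval. That chord is therefore at most $\varphi+\gamma$, a contradiction.

Induction from $k=0$, $l=j+1$ proves the lemma to the right of $t_{j+1}$. The argument to the left of $t_j$ is symmetric. ∎

Fix $\theta$, and write $f=f_\theta$ and $h_j=g_{t_j}-g_{t_{j+1}}$. For each $i$, (6) gives

$$\hat f-f=(g_{t_i}-f)+\sum_{j<i}U_{\mu_j}h_j-\sum_{j\ge i}L_{\mu_j}h_j . \tag{9}$$

Put $t=t_i$ and $\gamma=\gamma(t_i)$. Apply Assumption 3 with $a=t_j$, $b=t_{j+1}$, $u=g_{t_j}-f$ and $v=f-g_{t_{j+1}}$. We have $t\ge b$ in the first sum of (9) and $t\le a$ in the second. By the choice of $\mu_j$,

$$\mu_j^{t-a}r_a=\mu_j^{t-b}r_b=2^{\ell_j(t)} .$$

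Hence the $j$th summand $H_j$ in (9) satisfies

$$\big(E_\theta\|H_j\|_{(t)}^q\big)^{1/q}\le2\cdot4^{\gamma-1}2^{\ell_j(t)}\le4^{\gamma}2^{\ell_j(t)} .$$

The functional $(E_\theta\|\cdot\|_{(t)}^q)^{1/(q\gamma)}$ is subadditive, by Assumption 1 and Minkowski's inequality. Lemma 2 now yields

$$\big(E_\theta\|\hat f-f\|_{(t)}^q\big)^{1/(q\gamma)}\le2^{\varphi(t)/\gamma}\Big(1+2\cdot4\sum_{n\ge0}2^{-\lfloor n/2\rfloor}\Big)=33\cdot2^{\varphi(t)/\gamma}.$$

This bounds the risk at the grid points. By Assumption 2 and Hölder's inequality, the risk is log-convex in $t$. Since $\gamma$ is affine, (5) gives, for $t\in[t_i,t_{i+1}]$,

$$R_{(t)}(\hat f)\le33^{\gamma(t)}2^{\ell_i(t)}\le66^{\gamma(t)}2^{\varphi(t)}. \qquad ∎$$

### 4.3. Proof of Theorem 1

We prove the bound $R_{(t)}(\hat f)\le150^{\gamma(t)}R^*_{(t)}$ for both scales of Lemma 1. Arrays are viewed as functions on a countable set. Since the losses with $\pi<1$ are not convex, we pass to the limit with medians.

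**Lemma 3.** *In a dominated experiment, for any estimators $\hat f_n$ there is an estimator $\hat f$ such that, in either scale,*

$$R_{(t)}(\hat f)\le2^{\gamma(t)}\limsup_nR_{(t)}(\hat f_n)\qquad\text{for all }t .$$

*Proof.* Take a probability measure dominating the experiment, one equivalent to $\nu$, and one on $\mathbb Q$ charging every point. The functions $1\{\hat f_n(z,x)\le v\}$ are bounded in $L_2$ of the product measure. By weak compactness and Mazur's lemma, there are finite convex combinations

$$F_k(z,x,v)=\sum_{n\ge k}\alpha_{kn}1\{\hat f_n(z,x)\le v\}$$

that converge, for almost every $(z,x)$ and every rational $v$, to a limit $F$. This limit is nondecreasing in $v$. Put

$$\hat f(z,x)=\inf\{v\in\mathbb Q:F(z,x,v)\ge1/2\}.$$

Let $v$ be a rational strictly between $f_\theta(x)$ and $\hat f(z,x)$. In the limit, at least half of the weight $\alpha_{kn}$ is carried by values $\hat f_n(z,x)$ at distance at least $|v-f_\theta(x)|$ from $f_\theta(x)$. Thus, for every $\rho>0$, almost everywhere,

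$$|\hat f-f_\theta|^\rho\le2\liminf_k\sum_{n\ge k}\alpha_{kn}|\hat f_n-f_\theta|^\rho .$$

Replacing infinite values of $\hat f$ by zero preserves this inequality.

Each loss is a weighted $L_\pi$ norm or quasi-norm, and $\rho=1/\gamma(t)$ is at most $\min(1,\pi)$. Fatou's lemma and the triangle inequality in the weighted space $L_{q/\rho}(P_\theta;L_{\pi/\rho})$ complete the proof. ∎

Suppose first that $R^*_{(t)}=0$ for some $t$. Take $g_n$ with $R_{(t)}(g_n)\le2^{-n}$. Then $\sum_n|g_n-f_\theta|^\rho$ has finite norm in the space just used, so $g_n\to f_\theta$ almost everywhere for $P_\theta\otimes\nu$, for each $\theta$. The pointwise limit, set to zero where it does not exist, has zero risk in every loss.

Now let all minimax risks be positive. We may ignore those that are infinite. Choose a countable set $T_\infty$ such that the points $(t,R^*_{(t)})$, $t\in T_\infty$, are dense in the graph of $R^*_{(\cdot)}$.

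Apply Proposition 1, with $r_t=1.1R^*_{(t)}$, to finite sets increasing to $T_\infty$. Then apply Lemma 3. We obtain $\hat f$ with

$$R_{(t)}(\hat f)\le1.1\cdot132^{\gamma(t)}R^*_{(t)}\le150^{\gamma(t)}R^*_{(t)},\qquad t\in T_\infty .$$

For any other $t$, take $s_n\in T_\infty$ with $s_n\to t$ and $R^*_{(s_n)}\to R^*_{(t)}$. We have $\|h\|_{(t)}\le\liminf\|h\|_{(s_n)}$, by Fatou's lemma or, for the supremum norm, by Chebyshev's inequality. Fatou's lemma for $E_\theta$ extends the bound to $t$. ∎

### 4.4. Proof of Theorem 2

*Lines.* Lines on which $\pi$ is constant were treated in Section 4.3. On a line $\sigma=a+b/\pi$, the norm (4) is the $L_\pi$ norm of $(j,k)\mapsto2^{j(a+d/2)}\beta_{jk}$ for the measure with masses $2^{j(b-d)}$. Theorem 1 applies.

*Finite sets.* Let $S=\{z_1,\dots,z_m\}$, with exponents $\pi_i$. As above, we may assume that the minimax risks $R^*_{z_i}$ are positive and finite. Take $g_i$ with risk at most $r_i=2R^*_{z_i}$ in the $i$th norm. For an integer $\kappa\ge1$, consider

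$$\Psi_\kappa(b)=\sum_{i=1}^m\Big(\frac{\|b-g_i\|_{z_i}}{\kappa r_i}\Big)^{\pi_i}.$$

This is a sum over coordinates of coercive convex functions of one variable. Taking the smallest minimizer in each coordinate gives a measurable minimizer. Let $\hat\beta$ be this minimizer for the first $\kappa$ with $\min\Psi_\kappa\le m$.

Comparison with the true $\beta$ shows that $\kappa\le1+\sum_i\|g_i-\beta\|_{z_i}/r_i$. Also $\|\hat\beta-g_i\|_{z_i}\le m\kappa r_i$. So the $i$th risk is at most $(1+m+m^2)r_i$.

*Necessity.* Let $S$ be infinite and contain three noncollinear points. One of these, $z_0=(\sigma_0,1/\pi_0)$, is joined to the other points of $S$ by infinitely many lines. Otherwise every remaining point would be the intersection of two distinct lines from a finite family.

Given a large $m$, choose $z_1,\dots,z_m\in S$ with distinct directions $e_i=(z_i-z_0)/|z_i-z_0|$, and put

$$A^2=\frac{\ln m}{2\pi_0}.$$

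A *block* is an array $v$ with $2^n$ equal positive entries on one level $j$, where $0\le n\le dj$, and zeros elsewhere. Normalize it by $\|v\|_{z_0}=1$. By (4),

$$\log_2\|v\|_z=\langle z-z_0,p\rangle,\qquad p=(j,n-dj).$$

Every integer point $p$ of the cone $\{(x,y):-dx\le y\le0\}$ arises in this way.

Let $p_*$ be the centre of a disc of radius 2 inside the cone. Let $v_i$ be a block whose point $p_i$ is an integer point nearest to $M(p_*+e_i)$. For $k\ne i$, as $M\to\infty$,

$$\log_2\frac{\|v_i\|_{z_i}}{\|v_k\|_{z_i}}=M|z_i-z_0|\,\big(1-\langle e_i,e_k\rangle\big)+O(1)\to\infty .$$

For large $M$ we therefore have $\|v_k\|_{z_i}\le\|v_i\|_{z_i}/A$ for all $k\ne i$. Each block also fills at most a fraction $1/m$ of its level, so the blocks can be given disjoint supports.

Observe $Y\sim\mathcal N(\theta,I_m)$ with $\sum_i|\theta_i|\le A$, and let the target be $\beta=\sum_i\theta_iv_i$. The estimators $0$ and $Y_iv_i$ show that

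$$R^*_{z_0}\le A,\qquad R^*_{z_i}\le(1+c_q)\|v_i\|_{z_i}, \tag{10}$$

where $c_q$ is the $L_q$ norm of a standard normal variable.

Given any estimator $\hat\beta$, possibly randomized, let $\hat\theta_iv_i$ be its average over the $i$th block. By Jensen's inequality, for every $z=(\sigma,1/\pi)$,

$$\|\hat\beta-\beta\|_z^\pi\ge\sum_i|\hat\theta_i-\theta_i|^\pi\|v_i\|_z^\pi . \tag{11}$$

We finish with the constrained risk argument of [5, 6]. Let $P_0$ correspond to $\theta=0$, and $P_i$ to the vector whose only nonzero entry is $\theta_i=A$.

If $E_i|\hat\theta_i-A|>A/4$ for some $i$, then by (10) and (11) the risk at $z_i$ exceeds the minimax risk by a factor of at least $A/(4+4c_q)$.

Otherwise the events $B_i=\{|\hat\theta_i|\ge A/2\}$ satisfy $P_i(B_i)\ge1/2$. The Cauchy–Schwarz inequality gives $P_0(B_i)\ge e^{-A^2}/4$. If $K\le m$ is the number of these events that occur, then

$$E_0\|\hat\beta\|_{z_0}\ge\frac A2E_0K^{1/\pi_0}\ge\frac A2m^{1/\pi_0-1}E_0K\ge\frac A8m^{1/(2\pi_0)} .$$

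In both cases the ratio to the minimax risk tends to infinity with $m$. So $S$ is not free. ∎

If $z_0=(0,1/2)$, the $v_i$ are orthonormal. The experiment is then equivalent to observing $\beta$ in white noise, as asserted after the theorem.

The same blocks justify the third remark after Theorem 1. Take $z_0=(1,1/2)$ and distinct $z_i$ on the line $\sigma=0$, where the losses are $L_\pi$ norms. By Fano's lemma, for large $m$ some $P_k$ gives probability at least $1/2$ to the event $\max_i|\hat\theta_i-\theta_i|\ge A/2$. Hence

$$E_k\max_{i\ge1}\frac{\|\hat\beta-\beta\|_{z_i}}{R^*_{z_i}}\ge\frac{A}{4+4c_q},$$

which is unbounded in $m$.

### 4.5. Proof of Theorems 3 and 4

We treat the two models together. The letter $C$ denotes absolute constants. Let $\mathcal P_f$ be the set of admissible laws of one observation:

- in density estimation, it consists of the law with density $1+f$;
- in regression, it consists of all laws with $X$ uniform, $E(y\mid X)=f(X)$ and $\operatorname{Var}(y\mid X)\le1$, so that $E(y^2\mid X)\le2$.

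An *$f$-sample* is a sequence in which each conditional law given the past lies in $\mathcal P_f$. Since $\mathcal P_f$ is closed under mixtures, it suffices to check this for a larger filtration.

Let $\lambda\in\mathcal P_0$ be the uniform law on $\mathbb T^d$ in the first model, and on $\mathbb T^d\times\{\pm\frac12\}$ in the second. If $P\in\mathcal P_f$ and $0\le a\le1/4$, then $aP+(1-a)\lambda\in\mathcal P_{af}$. Put

$$\omega_\pi(\delta)=\sup\{\|h\|_\pi:h\in\mathcal F,\ \|h\|_2\le\delta\}.$$

By convexity, $\omega_\pi(c\delta)\le c\,\omega_\pi(\delta)$ for $c\ge1$. All selections below are made from compact sets defined by norm inequalities, and can be made measurable.

**Lemma 4.** *We have $R^*_1>0$. For $1\le\pi\le\infty$ and $u=1+\ln(R^*_\pi/R^*_1)$,*

$$\omega_\pi\big(\sqrt{u/N}\big)\le700R^*_\pi .$$

*Proof.* In regression, take standard Gaussian noise. In both models the Kullback–Leibler divergence of the sample law under $h$ from that under $0$ is at most $N\|h\|_2^2$. The two-point bound and Pinsker's inequality give $\omega_1(N^{-1/2})\le7R^*_1$. In particular, $R_1^*>0$.

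Suppose that $h\in\mathcal F$, $\|h\|_2\le\sqrt{u/N}$ and $\|h\|_\pi>700R^*_\pi$. Then $\|h\|_1\le7\sqrt u\,R^*_1$. Let

$$V=\{x:\|h(\cdot-x)-h\|_\pi\le\|h\|_\pi/2\}.$$

If $V$ has positive measure, average the translates of $h$ over $V$. The average has $L_\pi$ norm at least $\|h\|_\pi/2$, and is bounded pointwise by $\|h\|_1/\nu(V)$. In every case, therefore,

$$\nu(V)\le\frac{2\|h\|_1}{\|h\|_\pi}\le\frac{\sqrt u\,e^{1-u}}{50}\le\frac{e^{-u/2}}{16}.$$

A greedy choice gives at least $16e^{u/2}$ translates of $h/2$ with mutual distances exceeding $\|h\|_\pi/4$. Their divergences from the law under $0$ are at most $u/4$. By Fano's lemma, any test between them has maximal error probability at least

$$1-\frac{u/4+\ln2}{u/2+\ln16}\ge\frac12 .$$

Thus $R^*_\pi\ge\|h\|_\pi/16$, a contradiction. ∎

The next lemma is a form of reverse hypercontractivity [3, 14]. We prove it by a sequential coupling in the manner of Marton [13], which accommodates unknown and unbounded noise.

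**Lemma 5.** *Let $G$ be a randomized estimator such that $P(\|G-f\|_\pi\le r)\ge1/2$ for every $f\in\mathcal F$ and every $f$-sample of size $n$. From such a sample $Z$, form $Z'$ by independently keeping each observation with probability $1/4$, and otherwise replacing it by a draw from $\lambda$. Put*

$$p(Z)=P\big(\|4G(Z')-f\|_\pi\le4r\mid Z\big).$$

*Then $P(p(Z)\le e^{-4u})\le\sqrt2\,e^{-u}$ for every $u>0$.*

*Proof.* Let $B=\{p(Z)\le e^{-4u}\}$, and assume that $P(B)>0$. Let $P_i$ and $Q_i$ be the laws of $Z_i$ given the past, under $P$ and under $Q=P(\cdot\mid B)$. The chain rule gives

$$\sum_iE_Q\,\mathrm{KL}(Q_i\|P_i)=\ln(1/P(B)). \tag{12}$$

We shall modify the resampling so that it turns $Z\sim Q$ into an $f/4$-sample. Fix $i$ and the past, and put $\varrho=dQ_i/dP_i$ and $\eta=(1-\varrho)_+$. In density estimation let $c=(1+f)\eta$. In regression let

$$c(x,y)=d_0(x)+4y\,d_1(x),\qquad d_0=E_{P_i}(\eta\mid X),\quad d_1=E_{P_i}(\eta y\mid X).$$

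In both cases, using the Cauchy–Schwarz inequality in the second,

$$c\ge-2\sqrt2\quad\lambda\text{-a.e.},\qquad\int c\,d\lambda=\int\eta\,dP_i,\qquad\int c^2d\lambda\le9\int\eta^2dP_i .$$

The modified rule keeps $Z_i$ with probability $s/4$, where $s=\min(1,1/\varrho(Z_i))$. Otherwise it draws from the probability measure proportional to $(3+c)\lambda$. Given the past of both sequences, the output has law

$$\tfrac14\big[(1-\eta)P_i+(3+c)\lambda\big].$$

This law lies in $\mathcal P_{f/4}$. In density estimation, this is because $c\lambda=\eta P_i$. In regression, $c\lambda$ and $\eta P_i$ give the same integrals to all functions $\psi(x)$ and $y\psi(x)$, and the conditional second moment of $y$ is at most $3/4$.

We bound the divergence of the modified rule from the original one by $\chi^2$ divergences. The coin contributes at most $(1-s)^2/3$, and the new draw at most $\frac19\int c^2d\lambda$. On average over $Z_i\sim Q_i$, the total is at most

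$$\int\frac{(\varrho-1)^2}{\max(1,\varrho)}\,dP_i\le2\,\mathrm{KL}(Q_i\|P_i).$$

Now let $Z\sim Q$. By (12), the joint law under the modified rule has divergence at most $2\ln(1/P(B))$ from the joint law under the original rule. The event $\{\|G(Z')-f/4\|_\pi\le r\}$ has probability at least $1/2$ under the first law and at most $e^{-4u}$ under the second. Data processing gives $2\ln(1/P(B))\ge2u-\ln2$. ∎

**Lemma 6.** *For every $1\le\pi\le\infty$ and $u\ge1$ there is a randomized estimator $g$ such that, for every $f\in\mathcal F$ and every $f$-sample of size $N$,*

$$P\Big(\|g-f\|_\pi>C\big[R^*_\pi+\omega_\pi(\sqrt{u/N})\big]\Big)\le e^{-u}.$$

*Proof.* Put $\delta=70\sqrt{u/N}$. If $\delta>1$, take $g=0$. Otherwise let $n=\lfloor N/2\rfloor\ge N/3$.

*Step 1: an estimator from $n$ observations.* Fill $N$ slots independently, each with the next unused observation with probability $1/12$, and otherwise with a draw from $\lambda$. By Markov's inequality, the $n$ observations run out with probability at most $1/4$. If they do not, the result coincides with an $f/12$-sample of size $N$.

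Apply to it an estimator with values in $[-1,1]$ and risk at most $\frac54R^*_\pi$, and multiply by 12. This gives an estimator $G$ satisfying the hypothesis of Lemma 5 with $r=60R^*_\pi$.

*Step 2: a short list.* Resample the first $n$ observations independently $M=\lceil ue^{4u}\rceil\le e^{6u}$ times. Let $g_1,\dots,g_M$ be the resulting values of $4G(Z')$. By Lemma 5, except with probability $(1+\sqrt2)e^{-u}$, the function $f$ belongs to one of the compact convex sets

$$K_a=\{h\in\mathcal F:\|h-g_a\|_\pi\le4r\}.$$

*Step 3: selection.* We use tests between convex sets, as in [2], implemented by a majority vote over blocks, as in [16]. Condition on everything used so far.

Suppose that $K_a$ and $K_b$ are nonempty and at $L_2$ distance $\Delta\ge\delta$. Let $\psi$ be the difference of two nearest points. The ranges of $\langle\cdot,\psi\rangle$ on the two sets are separated by a gap $\Delta^2$. The variables $\psi(X_i)$ in density estimation, or $y_i\psi(X_i)$ in regression, have conditional mean $\langle f,\psi\rangle$ and conditional variance at most $2\Delta^2$.

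Divide the remaining observations into blocks of length $\lceil64/\delta^2\rceil$. There are $k\ge21u$ complete blocks. If $f$ lies in one of the two sets, Chebyshev's inequality shows that a block average falls on the wrong side of the middle of the gap with conditional probability at most $1/8$. The majority vote, which rejects one of the two sets, therefore errs with probability at most $2^k8^{-k/2}\le e^{-7u}$.

Perform all these tests. Let $g=g_a$ for the first nonempty $K_a$ that is never rejected, and $g=0$ if there is none.

Suppose that $f\in K_b$. Except with probability $Me^{-7u}\le e^{-u}$, the set $K_b$ wins all its tests. The selected set is then at $L_2$ distance less than $\delta$ from $K_b$. Since $\mathcal F-\mathcal F=2\mathcal F$, it follows that

$$\|g-f\|_\pi\le12r+2\omega_\pi(\delta/2).$$

The total failure probability is at most $4e^{-u}$. Replacing $u$ by $3u$ proves the lemma. ∎

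We now prove (7). The risk $R^*_\pi$ is nondecreasing in $\pi$ and at most one. So only finitely many of the intervals

$$\Pi_k=\{\pi\in[1,\infty]:2^kR^*_1\le R^*_\pi<2^{k+1}R^*_1\},\qquad k\ge0,$$

are nonempty. By Dini's theorem on the compact set $2\mathcal F$, each nonempty $\Pi_k$ contains a point $\pi_k$ such that

$$\|h\|_\pi\le\|h\|_{\pi_k}+R^*_1\qquad\text{for all }\pi\in\Pi_k,\ h\in2\mathcal F. \tag{13}$$

For each integer $v\ge1$, let $g_{k,v}$ be the estimator of Lemma 6 for $\pi=\pi_k$ and $u=k+2v$. Since

$$k+2v\le2v\big(1+\ln(R^*_{\pi_k}/R^*_1)\big),$$

Lemma 4 shows that its error is at most $C\sqrt v\,R^*_{\pi_k}$, except with probability $e^{-k-2v}$.

We intersect these confidence sets, as in [8, 11]. Put

$$A_v=\big\{h\in\mathcal F:\|h-g_{k,v'}\|_{\pi_k}\le C\sqrt{v'}\,R^*_{\pi_k}\ \text{ for all }k\text{ and all }v'\ge v\big\}.$$

These compact sets increase with $v$. Choose $\hat f$ in the first nonempty one, and put $\hat f=0$ if all are empty. We have

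$$P(f\notin A_v)\le\sum_{k\ge0}\sum_{v'\ge v}e^{-k-2v'}\le e^{-v}.$$

If $f\in A_v$, then $\hat f\in A_v$ as well. By (13), for every $k$ and every $\pi\in\Pi_k$,

$$\|\hat f-f\|_\pi\le2C\sqrt v\,R^*_{\pi_k}+R^*_1\le(4C+1)\sqrt v\,R^*_\pi .$$

Taking $v=\lceil u\rceil$ gives (7). ∎

## REFERENCES

1. J. Bergh and J. Löfström, "Interpolation Spaces: An Introduction," Springer-Verlag, Berlin, 1976.
2. L. Birgé, Approximation dans les espaces métriques et théorie de l'estimation, *Z. Wahrsch. Verw. Gebiete* **65** (1983), 181–237.
3. C. Borell, Positivity improving operators and hypercontractivity, *Math. Z.* **180** (1982), 225–234.
4. J. Bramble and R. Scott, Simultaneous approximation in scales of Banach spaces, *Math. Comp.* **32** (1978), 947–954.
5. L. Brown and M. Low, A constrained risk inequality with applications to nonparametric functional estimation, *Ann. Statist.* **24** (1996), 2524–2535.
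6. T. Cai, M. Low, and L. Zhao, Trade-offs between global and local risks in nonparametric function estimation, *Bernoulli* **13** (2007), 1–19.
7. B. Delyon and A. Juditsky, On minimax wavelet estimators, *Appl. Comput. Harmon. Anal.* **3** (1996), 215–228.
8. L. Devroye, M. Lerasle, G. Lugosi, and R. Oliveira, Sub-Gaussian mean estimators, *Ann. Statist.* **44** (2016), 2695–2725.
9. D. Donoho, I. Johnstone, G. Kerkyacharian, and D. Picard, Wavelet shrinkage: Asymptopia?, *J. Roy. Statist. Soc. Ser. B* **57** (1995), 301–369.
10. T. Holmstedt, Interpolation of quasi-normed spaces, *Math. Scand.* **26** (1970), 177–199.
11. O. Lepski, Asymptotically minimax adaptive estimation I, *Theory Probab. Appl.* **36** (1991), 682–697.
12. T. Ma, K. Verchand, and R. Samworth, High-probability minimax lower bounds, arXiv:2406.13447, 2024.
13. K. Marton, A simple proof of the blowing-up lemma, *IEEE Trans. Inform. Theory* **32** (1986), 445–446.
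14. E. Mossel, K. Oleszkiewicz, and A. Sen, On reverse hypercontractivity, *Geom. Funct. Anal.* **23** (2013), 1062–1097.
15. A. Nemirovski, Nonparametric estimation of smooth regression functions, *Izv. Akad. Nauk SSSR Tekhn. Kibernet.* No. 3 (1985), 50–60.
16. A. Nemirovski and D. Yudin, "Problem Complexity and Method Efficiency in Optimization," Wiley, New York, 1983.
17. J. Schmidt-Hieber, On an estimator achieving the adaptive rate in nonparametric regression under $L^p$-loss for all $1\le p\le\infty$, arXiv:1303.3118, 2013.
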